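# Maximum marginal relative entropy and the non-normality of log-concave densities

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Huber (1981) introduced maximum marginal relative entropy as a measure of fit for projection pursuit, and asked how it is related to the full relative entropy. We determine this relation, up to absolute constants, when a standardized log-concave density in $R^p$ is compared with the standard normal. If every one-dimensional marginal has relative entropy at most $p^{-m}$, where $0<m\le p$, then the full relative entropy is at most $Cp/m$. The order $p/m$ is attained for large $p$ and $1\le m\le\sqrt p$. We also show that the Gaussian logarithmic Sobolev constant improves to $C/m$, in every dimension, for log-concave densities with normal moments up to order $m$. Both upper bounds rest on a dimension-free monotonicity property of relative Fisher information.

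## 1. How much can projections miss?

Huber (1981, Sections 5–7) measures the discrepancy between two densities in $R^p$ by

(1) relative entropy, $E(f,g)=\int f\log(f/g)\,dx$;

(2) maximum marginal relative entropy, $E^*(f,g)=\sup_{|a|=1}E(f_a,g_a)$, where $f_a$ is the marginal density in direction $a$.

His procedure standardizes $f$ to mean 0 and unit covariance, and begins by comparing it with the standard normal density $\varphi$. Thus $E(f,\varphi)$ measures all the structure there is to find, while $E^*(f,\varphi)$ measures what the best single view reveals. If the latter is small, may we conclude that little is there?

Huber conjectured that $E^*$ does not control $E$ in general, and an easy example bears him out. Let $p\ge2$, and let $w$ be continuous and positive, with period 1 and mean 1. As $k\to\infty$, the densities proportional to $\varphi(x)w(k|x|^2)$ satisfy $f_a/\varphi_a\to1$ uniformly. But $E(f,\varphi)\to\int_0^1w\log w$, which can be arbitrarily large.

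A shape restriction is therefore needed. Let $\mathcal L_p$ be the class of standardized log-concave densities in $R^p$. It contains the standardized uniform distributions on all convex bodies. Even here, high dimensions look unpromising. Most marginals of every $f\in\mathcal L_p$ are nearly normal (Klartag 2007), and the classical quantitative Cramér–Wold theorems have exponents that deteriorate with $p$ (cf. Hahn and Quinto 1985). One might expect that a fixed amount of entropy per coordinate could leave only an exponentially small trace in the marginals.

We show that the trace is at worst polynomially small, and we find the order of the exponent. Write $D(f,g)$ for the supremum of $|\int_S(f-g)|$ over half-spaces $S$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

**Theorem 1.1.** *(a) Let $p\ge2$, $0<m\le p$ and $f\in\mathcal L_p$. If $E^*(f,\varphi)\le p^{-m}$, or if $D(f,\varphi)\le p^{-m}$, then*
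$$E(f,\varphi)\le Cp/m .$$

*(b) If $p$ exceeds an absolute constant and $1\le m\le\sqrt p$, there is an $f\in\mathcal L_p$ with*
$$E^*(f,\varphi)\le p^{-m},\qquad E(f,\varphi)\ge cp/m .$$

So, for small fixed $\varepsilon$ and large $p$, log-concave non-normality of size $\varepsilon$ per coordinate always shows in some projection at level $p^{-C/\varepsilon}$, and it can be hidden down to level $p^{-c/\varepsilon}$.

There is a companion result for moments. Let $I(f,\varphi)=\int|\nabla\log(f/\varphi)|^2f\,dx$ be relative Fisher information, taken as infinite if $f$ is not weakly differentiable.

**Theorem 1.2.** *Let $f$ be a log-concave density in $R^p$ whose moments agree with those of $\varphi$ up to order $m\ge2$. Then*
$$E(f,\varphi)\le\frac Cm\,I(f,\varphi).$$
*If $m\le p$, then also $E(f,\varphi)\le Cp/m$. For $p\ge Cm$, both inequalities are sharp up to their constants.*

For bounded $m$, the estimate $E(f,\varphi)\le Cp$ is the slicing theorem of Klartag and Lehec (2025). We use that theorem for bounded $m$ only. The first inequality of Theorem 1.2 improves the logarithmic Sobolev inequality $E\le I/2$. Fathi, Indrei and Ledoux (2016) obtained an improvement for centered densities, by a factor depending on the Poincaré constant.

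Closest in method is Klartag and Putterman (2021). They showed that the Rayleigh quotient of a conditional expectation decreases when a log-concave density is smoothed; compare the frequency function of Poon (1996). Recently, Gaussian rates of polynomial approximation, whose statistical role was set out by Bizeul and Klartag (2025), were proved for *strongly* log-concave measures (arXiv:2612.44755; see also Appendix H of arXiv:2612.27425). The first of these two papers also shows that such rates force a logarithmic Sobolev inequality. Hence they fail in $\mathcal L_p$, which admits exponential tails. Our main step, Proposition 3.1, is a nonlinear monotonicity property that holds for every log-concave density.

Sections 2–5 prove the upper bounds, Section 6 proves sharpness, and Section 7 treats tests of normality.

## 2. Smoothing with a normal kernel

We write $\mathbb E$ for expectation, $Z$ for a standard normal vector, and $\|\cdot\|$ for the Euclidean norm of the entries of a matrix or tensor. We use the following known facts.

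(i) Marginals and convolutions of log-concave densities are log-concave. A density in $\mathcal L_1$ is bounded by 1 and has tail probabilities at most $Ce^{-c|z|}$ (Lovász and Vempala 2007).

(ii) If $g(x)e^{s|x|^2/2}$ is log-concave, then $\operatorname{var}_gF\le s^{-1}\int|\nabla F|^2g\,dx$ (Brascamp and Lieb 1976).

(iii) Every $f\in\mathcal L_p$ satisfies $f\le C^p$, and hence $E(f,\varphi)\le Cp$ (Klartag and Lehec 2025).

Let $X$ have a log-concave density $f\ne\varphi$. For $t>0$, let $f_t$ be the density of $e^{-t}X+\sqrt{1-e^{-2t}}\,Z$. Put
$$v=e^{2t}-1,\qquad s=1/v,\qquad u=\log(f_t/\varphi),\qquad r=\nabla u,\qquad H=\nabla^2u .$$
Up to scale, $f_t$ is the density $f^v$ of $X+\sqrt v\,Z$. Angle brackets denote integration against $f_t$. Define
$$I(t)=\langle|r|^2\rangle,\qquad K(t)=\langle\|H\|^2\rangle,\qquad N(t)=K(t)/I(t).$$
Here $I(t)>0$, since $f_t\ne\varphi$. De Bruijn's identity (cf. Huber 1981, Proposition 11.2, and Barron 1986) gives
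$$E(f_t,\varphi)=\int_t^\infty I(\tau)\,d\tau,\qquad t\ge0. \tag{2.1}$$

With $\beta=\sqrt{s(1+s)}$ we have
$$u(y)=\frac p2\log(1+s)-\frac s2|y|^2+\log\int f(x)\,e^{\beta x\cdot y-s|x|^2/2}dx .$$
For fixed $y$, take a random vector with density proportional to the integrand, center it, and multiply it by $\beta$. Call the result $\xi$. Differentiation and (ii) give
$$H+s\,\mathrm{Id}=\operatorname{cov}\xi,\qquad u_{ijk}=\mathbb E\,\xi_i\xi_j\xi_k,\qquad \operatorname{var}F(\xi)\le(1+s)\,\mathbb E|\nabla F(\xi)|^2, \tag{2.2}$$
where $u_{ijk}$ denotes a third partial derivative. In particular, the eigenvalues $h_i$ of $H$ satisfy
$$-s\le h_i\le1. \tag{2.3}$$

The higher derivatives of $u$ are cumulants of $\xi$, so they are bounded too. Moreover, $r$ grows at most linearly and $f_t$ decays exponentially, all locally uniformly in $t$. This justifies the differentiations and partial integrations below.

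## 3. The decay of relative Fisher information

We shall see that $I$ decays at the rate $2(1+N)$. The point of this section is that slow decay cannot turn into fast decay later on.

**Proposition 3.1.** *For every log-concave $f\ne\varphi$, in any dimension, and for $0<t\le t'$,*
$$1+N(t')\le C\,(1+N(t)).$$
*Consequently,*
$$I(t')\ge I(t)\exp\{-C(1+N(t))(t'-t)\}. \tag{3.1}$$

The proof requires three lemmas. For a symmetric matrix field $A$, define the vector field $\delta A$ by
$$(\delta A)_i=f_t^{-1}\sum_j\partial_j(f_tA_{ij}).$$
Partial integration gives $\langle r\cdot\delta A\rangle=-\langle\operatorname{tr}HA\rangle$. Put
$$W=\langle|\delta H+Nr|^2\rangle=\langle|\delta H|^2\rangle-N^2I .$$

**Lemma 3.2.** *We have*
$$I'=-2(1+N)I,\qquad IN'=-2W+2\langle\operatorname{tr}H^3\rangle. \tag{3.2}$$

*Proof.* Since $\partial_tf_t=\operatorname{div}(f_tr)$, we have $\langle F\rangle'=\langle\dot F\rangle$, where $\dot F=\partial_tF-r\cdot\nabla F$. Differentiating the equation $\partial_tu=\Delta u-y\cdot r+|r|^2$ once and twice, we obtain
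$$\dot r=\delta H-r,\qquad \dot H=\nabla\dot r+H^2 .$$
Hence $I'=-2K-2I$, and
$$K'=-2\langle\delta H\cdot\dot r\rangle+2\langle\operatorname{tr}H^3\rangle=-2\langle|\delta H|^2\rangle-2K+2\langle\operatorname{tr}H^3\rangle .$$
Now use $IN'=K'-NI'$. ∎

The cubic term is the obstacle. If $f$ has exponential tails, $H$ has eigenvalues close to 1 however large $t$ is. The next lemma says that large eigenvalues cannot vary quickly. When $N$ is large, this will allow us to absorb their contribution into $W$.

Bounding third moments by a Poincaré inequality is a device from work on stochastic localization (Eldan 2013, Chen 2021). The ordering of the three indices is borrowed from Guan (2024).

**Lemma 3.3.** *Let $s\le1$. At a given point, choose coordinates that diagonalize $H$, and put $h_{ijk}=\max(h_i,h_j,h_k)$. Then, for $n=1,2$,*
$$\sum_{h_{ijk}>s}u_{ijk}^2\,h_{ijk}^{\,n}\le96\sum_{h_i>s}h_i^3 .$$

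*Proof.* Fix $i$ with $h_i>s$. Let $B_{jk}=u_{ijk}$ if $h_j,h_k\le h_i$, and let $B_{jk}=0$ otherwise. By (2.2) and the Schwarz inequality,
$$\|B\|^2=\mathbb E\,\xi_i(\xi^TB\xi)\le\{(h_i+s)\cdot4(1+s)\,\mathbb E|B\xi|^2\}^{1/2}\le2\sqrt2\,(h_i+s)\|B\| .$$
Thus $\|B\|^2\le32h_i^2$. By symmetry, we lose at most a factor 3 if we sum only over triples with $h_{ijk}=h_i$. Finally, $h_i\le1$. ∎

**Lemma 3.4.** *If $s\le1$ and $N\ge2000$, then $\langle\operatorname{tr}H^3\rangle\le W+5sK$.*

*Proof.* Put
$$P=\Big\langle\sum_{h_i>s}h_i^3\Big\rangle,\qquad \chi(h)=(h-s)_+^2,\qquad M=\chi(H).$$
The field $M$ is continuously differentiable. In coordinates diagonalizing $H$ at the point in question,
$$\partial_kM_{ij}=\chi[h_i,h_j]\,u_{ijk},$$
where $\chi[\cdot,\cdot]$ is the divided difference (Bhatia 1997, Section V.3). This divided difference lies between 0 and $2(h_{ijk}-s)_+$.

Let $A,B$ be symmetric $C^1$ matrix fields, bounded together with their derivatives. Two partial integrations, after mollification if necessary, give
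$$\langle\delta A\cdot\delta B\rangle=\Big\langle\sum_{i,j,k}\partial_kA_{ij}\,\partial_jB_{ik}\Big\rangle+\langle\operatorname{tr}A(\mathrm{Id}-H)B\rangle .$$
The integrands do not depend on the choice of orthonormal coordinates. So Lemma 3.3 yields
$$\langle\delta H\cdot\delta M\rangle\le193P,\qquad \langle|\delta M|^2\rangle\le385P .$$
Therefore
$$N\langle\operatorname{tr}HM\rangle=-\langle(\delta H+Nr)\cdot\delta M\rangle+\langle\delta H\cdot\delta M\rangle\le20\sqrt{WP}+193P\le10W+203P .$$

For $h>s$ we have $h^3\le4h\chi(h)+2sh^2$; consider $h\ge2s$ and $h<2s$ separately. Hence
$$P\le\frac4N(10W+203P)+2sK .$$
For $N\ge2000$ this implies $P\le W+4sK$. It remains to note that $\langle\operatorname{tr}H^3\rangle\le P+sK$. ∎

*Proof of Proposition 3.1.* By (2.3) and (3.2), $N'\le2N$ always. By Lemma 3.4, $N'\le10sN$ if $s\le1$ and $N\ge2000$. Thus
$$N'\le10\min(s,1)\,N\qquad\text{whenever }N\ge2000 .$$
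Since $\int_0^\infty\min(s,1)\,dt<\infty$, the first assertion follows. Inserting it into the equation for $I'$ gives (3.1). ∎

## 4. From the marginals to the smoothed density

After heavy smoothing, a density is governed by its low moments, and these can be read off from the marginals. Proposition 3.1 then carries this information back to light smoothing.

**Lemma 4.1.** *Let $f\in\mathcal L_p$, $s\le1$, and $T_k=\mathbb EX^{\otimes k}-\mathbb EZ^{\otimes k}$. For every integer $q\ge2$,*
$$I(t+1)\le E(f_t,\varphi)\le Cp\,\Big\{\sum_{k=1}^{q-1}s^{k/2}\|T_k\|+(Cq\sqrt{ps})^q\Big\}^{1/2}.$$

*Proof.* The first inequality follows from (2.1), because $I$ decreases.

The distance $\int|f_t-\varphi|$ equals the $L_1$ distance between the laws of $Z+\sqrt s\,X$ and $Z+\sqrt s\,Z'$, where $Z'$ is another standard normal vector. Expand $\varphi(z-b)$ in powers of $b$ up to order $q-1$. Orthogonality of Hermite polynomials bounds the $L_1$ norm of a contraction $T\cdot\nabla^k\varphi$ by $\sqrt{k!}\,\|T\|$. In particular, the integral remainder has $L_1$ norm at most $|b|^q$. Therefore
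$$\int|f_t-\varphi|\le\sum_{k=1}^{q-1}s^{k/2}\|T_k\|+s^{q/2}(\mathbb E|X|^q+\mathbb E|Z|^q).$$
By (i), both of the last moments are at most $(Cq\sqrt p)^q$.

Where $f_t>\varphi$ we have $f_tu\le(f_t-\varphi)(1+u)$. Also $u\le(p+|y|^2)/2$, since $f_t\le((1+s)/2\pi)^{p/2}$. The Schwarz inequality now gives
$$E(f_t,\varphi)\le\Big(\int|f_t-\varphi|\Big)^{1/2}\langle(1+u_+)^2\rangle^{1/2}\le Cp\Big(\int|f_t-\varphi|\Big)^{1/2}.\qquad∎$$

**Proposition 4.2.** *Let $f\in\mathcal L_p$, $f\ne\varphi$.*

*(a) If $f$ has normal moments up to order $m$, then $1+N(t)\ge cm$ for all $t>0$.*

*(b) There is an absolute constant $m_0$ with the following property. If $m_0\le m\le p$ and $D(f,\varphi)\le p^{-m}$, then for each $t>0$ either $N(t)\ge cm$ or $I(t)\le p^{-20}$.*

*Proof.* (a) Lemma 4.1 with $q=m+1$ shows that $I(t')=O(e^{-(m+1)t'/2})$. Let $t'\to\infty$ in (3.1).

(b) Write $D=D(f,\varphi)$. By (i), the distribution functions of $f_a$ and $\varphi_a$ differ at $z$ by at most $C\sqrt D\,e^{-c|z|}$. Hence their $k$th moments differ by at most $\sqrt D\,(Ck)^k$. Polarization bounds each entry of $T_k$ by $k^k/k!\le e^k$ times this amount. Thus
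$$\|T_k\|\le\sqrt D\,(Ck\sqrt p)^k .$$

Take $q=\lceil m\log p\rceil$, and define $t^*$ by $s(t^*)=c/(pq^2)$, with $c$ small. Then $t^*+1\le C\log p$, and the braces in Lemma 4.1 are at most $\sqrt D+e^{-q}$. Hence
$$I(t^*+1)\le Cp^{1-m/4}.$$
Use (3.1) for $t\le t^*+1$, and monotonicity of $I$ for larger $t$. We obtain
$$I(t)\le p^{\,C(1+N(t))-m/4}\qquad\text{for all }t>0 .$$
If $I(t)>p^{-20}$ and $m$ is large enough, this forces $N(t)\ge cm$. ∎

## 5. Removal of the smoothing

A log-concave density may have infinite Fisher information, so the integral (2.1) needs care near $t=0$.

**Proposition 5.1.** *Let $f\in\mathcal L_p$, $f\neq\varphi$, and $4\le\mu\le p$. Assume that for each $t>0$ either $N(t)\ge\mu$ or $I(t)\le p^{-20}$. Then $E(f,\varphi)\le Cp/\mu$.*

Because $f$ is standardized, $\langle y\cdot r\rangle=0$, and hence $\langle\operatorname{tr}H\rangle=-I$. By (2.3), $h_i^2\le s+(1-s)h_i$. Therefore
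$$K\le sp+(s-1)I. \tag{5.1}$$

It is now convenient to use $v$ as the parameter. Let $Y=X+\sqrt v\,Z$ and $V=-\log f^v$, so that $0\le\nabla^2V\le v^{-1}\mathrm{Id}$. Put
$$i(v)=I(t),\qquad j(v)=v\,\mathbb E|\nabla V(Y)|^2=\frac{p+I}{1+s}.$$
The Shannon entropy $S(v)=\mathbb EV(Y)$ has derivative $j(v)/(2v)$. By (2.1),
$$E(f,\varphi)\le E(f_t,\varphi)+\frac12\int_0^vj(x)\,\frac{dx}x. \tag{5.2}$$
We need two bounds on $j$. The first is crude in its dependence on $p$.

**Lemma 5.2.** *For $f\in\mathcal L_p$, the function $j$ is nondecreasing, and $j(v)\le Cp^{4/3}v^{1/3}$.*

*Proof.* Since $ds/dt=-2s(1+s)$, relations (3.2) and (5.1) give
$$(1+s)\,dj/dt=2\{sp+(s-1)I-K\}\ge0 .$$

Let $Y'$ be an independent copy of $Y$, let $y_0$ minimize $V$, and put $U=\nabla V(Y)\cdot(Y'-Y)$. Then $\mathbb EU=-p$. By convexity,
$$\mathbb EU_+\le\mathbb EV(Y')-V(y_0)\le\mathbb E\,\nabla V(Y')\cdot(Y'-y_0)=p .$$
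So $\mathbb E|U|\le3p$. The marginal densities of $Y'$ are bounded by 1, whence $\mathbb E|U|\ge\frac14\mathbb E|\nabla V(Y)|$. Thus $\mathbb E|\nabla V(Y)|\le12p$.

Moreover, $\nabla V(Y)=\mathbb E(Z\mid Y)/\sqrt v$, so $\mathbb E|\nabla V(Y)|^4\le3p^2/v^2$. Hölder's inequality between these two moments completes the proof. ∎

The second bound transfers near-normality from a coarse scale $w$ to a fine scale $v$. Its use of convexity is in the spirit of Cover and Zhang (1994).

**Lemma 5.3.** *If $f\in\mathcal L_p$ and $5v(1+w)^2\le w$, then*
$$j(v)\le6p\sqrt{vw}+6w(1+w)\,i(w).$$

*Proof.* Put $a=w-v$ and $\theta=(1+v)/(1+w)$. Let $Y_1=Y+\sqrt a\,Z_1$, where $Z_1$ is an independent standard normal vector, and put
$$\rho=\nabla\log f^w(Y_1)+\frac{Y_1}{1+w}.$$
Then $\mathbb E|\rho|^2=i(w)/(1+w)$ and $\mathbb E\,Y_1\cdot\rho=0$. Differentiating the convolution that defines $f^w$ gives
$$\bar Y:=\mathbb E(Y\mid Y_1)=\theta Y_1+a\rho,\qquad \mathbb E(\nabla V(Y)\mid Y_1)=\frac{Y_1}{1+w}-\rho .$$
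In particular, $\mathbb E\,\nabla V(Y)\cdot\rho=-\mathbb E|\rho|^2$.

Let $\varepsilon=\theta^{-1}\sqrt{v/a}$; the hypothesis ensures that $\varepsilon\le1/2$. With $\kappa=1-\varepsilon(1-\theta)$ we have the identity
$$\tilde Y:=\kappa Y+\sqrt v\,Z_1=\tfrac12\{(1-2\varepsilon)Y+2\varepsilon\bar Y\}+\tfrac12\{Y-2\varepsilon a\rho\}.$$
Jensen's inequality gives $\mathbb EV(\bar Y)\le S(v)$. We apply convexity of $V$, and bound $V$ at the second brace by Taylor's formula. This yields
$$\mathbb EV(\tilde Y)\le S(v)+(\varepsilon a+\varepsilon^2a^2/v)\,\mathbb E|\rho|^2\le S(v)+2w(1+w)\,i(w).$$

On the other hand, $\mathbb EV(\tilde Y)$ is at least the entropy of $\tilde Y$. Since $\frac12\le\kappa\le1$ and $1-\kappa\le\sqrt{vw}$, that entropy is
$$p\log\kappa+S(v+v/\kappa^2)\ge S(2v)-2p\sqrt{vw}.$$
Finally, monotonicity of $j$ gives $S(2v)-S(v)\ge\frac12j(v)\log2\ge j(v)/3$. ∎

*Proof of Proposition 5.1.* Let $t_1$ correspond to $v=2/\mu$, so that $s=\mu/2$. By (5.1) and the hypothesis, $I(t_1)\le p$.

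As long as $I>p^{-20}$ we have $I'\le-2\mu I$, and afterwards $I'\le-2I$. Hence $E(f_{t_1},\varphi)\le Cp/\mu$, and
$$i(w)\le e^2p(1+w)^{-\mu}+p^{-20},\qquad w\ge2/\mu. \tag{5.3}$$
In view of (5.2), it suffices to prove
$$j(v)\le C\,\frac p\mu\,(\mu v)^{1/4},\qquad 0<\mu v\le2. \tag{5.4}$$

For $\mu v\ge1/400$, this follows from $j(v)\le j(2/\mu)\le4p/\mu$. For $\mu v\le p^{-16}$, it follows from Lemma 5.2, since $\mu\le p$.

In the remaining range, write $\mu v=x^{-2}$ with $20\le x\le p^8$. The choice $w=x/\mu$ is admissible in Lemma 5.3, and (5.3) gives
$$j(v)\le C\,\frac p\mu\Big\{x^{-1/2}+x(1+x/\mu)^{1-\mu}+x^2p^{-21}\Big\}.$$
Since $(1+x/\mu)^{\mu-1}\ge cx^2$, each term in braces is at most $Cx^{-1/2}$. This is (5.4). ∎

*Proof of the upper bounds in Theorems 1.1 and 1.2.* We may assume $f\ne\varphi$. Pinsker's inequality gives $D\le\sqrt{E^*/2}$. So, on replacing $m$ by $m/2$, it is enough to prove Theorem 1.1(a) under the hypothesis on $D$.

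If $m$ is below an absolute constant, the bound $Cp/m$ in both theorems follows from (iii). Otherwise it follows from Propositions 4.2 and 5.1, with $\mu=cm$.

For the first inequality of Theorem 1.2, recall that smoothing does not increase relative Fisher information. Proposition 4.2(a) and (3.2) then give $I(t)\le e^{-cmt}I(f,\varphi)$. Insert this into (2.1). ∎

## 6. Well hidden non-normality

We first construct a density in $O(m)$ dimensions that has normal moments up to order $m$, but stays a fixed distance from the normal. A product of such blocks has relative entropy of order $p/m$. It can still be detected by projecting inside one block. We prevent this by letting the orientation of the blocks depend on further coordinates.

Random convex constructions were used for related purposes by Nazarov (2003) and Eldan (2011), and moment matching by Diakonikolas, Kane and Stewart (2017).

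**Lemma 6.1.** *For $0<\varepsilon\le1/4$ there are constants $C_\varepsilon,c_\varepsilon>0$ with the following property. If $m\ge2$ and $d\ge C_\varepsilon m$, there is a density $g=e^u\varphi$ in $R^d$ such that*

*(a) $u-2\varepsilon|x|^2$ is concave, $u$ is $2\varepsilon\sqrt d$-Lipschitz, and $-d\le u\le2$;*

*(b) $g$ has normal moments up to order $m$;*

*(c) $E(g,\varphi)\ge c_\varepsilon$.*

*Proof.* Let $\Pi$ be a homogeneous Poisson process in $R^d$ that has, on average, one point in a ball of radius $\sqrt d/2$. Put
$$F(x)=\max_{z\in\Pi}\,(d/4-|x-z|^2)_+,\qquad \zeta=\mathbb Ee^{-\varepsilon F(0)},\qquad h=e^{-\varepsilon F}/\zeta .$$
Then $F+|x|^2$ is convex, $F$ is $\sqrt d$-Lipschitz, and $0\le F\le d/4$. Moreover,
$$\mathbb P(F(0)=0)=e^{-1},\qquad \mathbb P(F(0)\ge1)=1-\exp\{-(1-4/d)^{d/2}\}\ge c .$$
Thus $e^{-1}\le\zeta\le1-c\varepsilon$. In particular $h\le e$, and $\mathbb Eh(x)=1$ for all $x$.

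The values $F(x)$ and $F(x')$ are independent if $|x-x'|>\sqrt d$. Two independent standard normal points violate this condition with probability at most $e^{-d/16}$. By the Schwarz inequality, every fixed function $\psi$ therefore satisfies
$$\operatorname{var}\int\psi h\varphi\le Ce^{-d/32}\int\psi^2\varphi. \tag{6.1}$$
In the same way, Chebyshev's inequality shows that $\{F=0\}$ has normal measure at least $1/3$, except with probability $Ce^{-d/16}$.

We now correct the moments. Let $\psi_\alpha$, $|\alpha|\le m$, be the orthonormal Hermite polynomials, and put $\kappa=\sum\psi_\alpha^2$. With $\gamma=10^{-3}$ and $d/m$ large, Mehler's formula gives
$$\kappa(x)\le\gamma^{-m}(1-\gamma^2)^{-d/2}e^{\gamma|x|^2/(1+\gamma)}\le e^{\gamma(d+|x|^2)},\qquad \int\kappa^2\varphi\le e^{5\gamma d}. \tag{6.2}$$
Let $\eta$ be a smooth cutoff with values in $[0,1]$, equal to 1 for $|x|\le2\sqrt d$ and to 0 for $|x|\ge3\sqrt d$, whose first two directional derivatives are bounded by $C$. Define
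$$\Gamma_{\alpha\beta}=\int\psi_\alpha\psi_\beta\,\eta h\varphi,\qquad e_\alpha=\int\psi_\alpha(h-1)\varphi .$$

By (6.1) and (6.2), both $\mathbb E\sum e_\alpha^2$ and $\mathbb E\|\Gamma-\mathbb E\Gamma\|^2$ are at most $Ce^{-d/40}$. Also
$$\|\mathbb E\Gamma-\mathrm{Id}\|\le\int_{|x|>2\sqrt d}\kappa\varphi\le e^{-cd}.$$
So, except with probability $Ce^{-cd}$, the system $\sum_\beta\Gamma_{\alpha\beta}b_\beta=-e_\alpha$ has a solution with $|b|\le2e^{-d/100}$. Put
$$Q=\sum b_\alpha\psi_\alpha,\qquad g=h(1+\eta Q)\varphi .$$
Then $g$ has total mass 1 and satisfies (b).

The polynomial $Q$ and its first two directional derivatives have degree at most $m$, and $L_2(\varphi)$ norm at most $m|b|$. On the support of $\eta$ they are therefore bounded by $m|b|\sqrt\kappa\le2me^{-d/200}$. For large $d$, this proves positivity of $g$ and (a).

On $\{F=0\}$ we have $g/\varphi\ge1+c\varepsilon$, so (c) follows from Pinsker's inequality. ∎

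*Proof of sharpness in Theorem 1.2.* Take $\varepsilon=1/4$ and $d=\lceil C_{1/4}m\rceil$; then $g$ is log-concave. Let $f$ be the product of $\lfloor p/d\rfloor$ copies of $g$, padded with normal coordinates. It has the required moments, $E(f,\varphi)\ge cp/m$, and $I(f,\varphi)\le p/4$. ∎

The next lemma lets us work with half-spaces. Estimates of this type are due to Meckes and Meckes (2014).

**Lemma 6.2.** *For $f\in\mathcal L_p$ we have $E^*(f,\varphi)\le C\,D(f,\varphi)^{1/12}$.*

*Proof.* It suffices to treat $p=1$. Couple $X$ and $Z$ monotonically. By (i), $\mathbb E|X-Z|\le C\sqrt D$ and $\mathbb E|X-Z|^4\le C$, so $\mathbb E|X-Z|^2\le CD^{1/3}$.

Convexity of relative entropy gives $E(f_t,\varphi)\le\mathbb E|X-Z|^2/(2v)$. By (5.2) and Lemma 5.2,
$$E(f,\varphi)\le CD^{1/3}/v+Cv^{1/3}.$$
Take $v=D^{1/4}$. ∎

We also need two standard facts (Vershynin 2018). An $L$-Lipschitz function on the unit sphere of $R^q$ deviates from its mean by more than $z$ with probability at most $2e^{-cqz^2/L^2}$. An $\ell\times n$ standard normal matrix has operator norm at most $\sqrt\ell+\sqrt n+z$, except with probability $2e^{-cz^2}$.

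*Proof of Theorem 1.1(b).* We fix a small absolute constant $c_0$, then a small $\varepsilon$, and then a large $C_1$. Put
$$n=50\lceil m\rceil,\qquad d=\lceil C_1n\rceil,\qquad k=\lfloor c_0p/d\rfloor,\qquad q=kd,\qquad \ell=p-q .$$
For large $p$ we have $c_0p/2\le q\le c_0p$. Take $g=e^u\varphi$ from Lemma 6.1, with normal moments up to order $2n$. For $w=(w_1,\dots,w_k)\in R^q$, put $U(w)=\sum u(w_j)$. Then $U-2\varepsilon|w|^2$ is concave, $U$ is $2\varepsilon\sqrt q$-Lipschitz, and $-q\le U\le2k$.

*The moving frame.* There are $\ell\times q$ matrices $A(x)$, linear in $x\in R^q$, such that for all $x,w,a$,
$$\tfrac12|x||w|\le|A(x)w|\le2|x||w|,\qquad \operatorname*{ave}_{|\omega|=1}|A(\omega)^Ta|^2\le\frac{4q}\ell|a|^2. \tag{6.3}$$
Indeed, choose the $\ell q^2$ coefficients independently from $N(0,1/\ell)$. For fixed unit vectors $x,w$, the length $|A(x)w|$ lies in $[0.9,1.1]$, except with probability $2e^{-c\ell}$. If $c_0$ is small, this holds simultaneously on the product of two $\frac1{20}$-nets, which has at most $41^{2q}$ points. Bilinearity then gives the first assertion. The second holds because the $\ell\times q^2$ coefficient matrix has operator norm at most $2q/\sqrt\ell$ with high probability.

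For $x\ne0$ let
$$R(x)=A(x)\{A(x)^TA(x)\}^{-1/2}.$$
This matrix has orthonormal columns. It is odd in $x$ and depends only on $x/|x|$. By (6.3) and Cauchy's integral formula for the inverse square root, its first two directional derivatives have operator norms at most $C/|x|$ and $C/|x|^2$.

*A preliminary density.* On $R^q\times R^\ell$ consider
$$f^\circ(x,y)=\varphi(x)\varphi(y)\exp U(R(x)^Ty).$$
This is the density of $(X,Y)$, where $X$ is standard normal and
$$Y=R(X)\Xi+(\mathrm{Id}-R(X)R(X)^T)Z .$$
Here $\Xi$ has density $g^{\otimes k}$, and $X,\Xi,Z$ are independent. Thus $f^\circ$ is standardized, and
$$E(f^\circ,\varphi)=kE(g,\varphi)\ge cp/m .$$

Consider a projection $a_1\cdot X+a_2\cdot Y$. If $a_2=0$ it is normal. Otherwise we may rescale so that $|a_2|=1$. Put
$$b=(b_1,\dots,b_k)=R(X)^Ta_2,\qquad \sigma^2=1-|b|^2 .$$
The vector $b$ is an odd, $C$-Lipschitz function of $X/|X|$. Hence each of its coordinates has mean 0 and variance at most $C/q$, and $\mathbb E|b_j|^2\le Cd/q$. By (6.3), also $\mathbb E|b|^2\le16q/\ell\le1/16$. Concentration on the sphere, applied to $|b_j|$ and to $|b|$, gives
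$$\mathbb E|b_j|^{2n}\le(Cn/p)^n,\qquad \mathbb P(|b|>1/2)\le2e^{-cp}. \tag{6.4}$$

Given $X$, the characteristic function of $a_2\cdot Y$ is $e^{-\sigma^2\tau^2/2}\prod_j\hat g(\tau b_j)$. Replacing $g$ by $\varphi$ turns it into that of $N(0,1)$. Since the moments agree and $g\le e^2\varphi$,
$$|\hat g(z)-\hat\varphi(z)|\le9|z|^{2n}/(2^nn!).$$
By Fourier inversion, the two conditional distribution functions differ by at most
$$\frac1\pi\int_0^\infty e^{-\sigma^2\tau^2/2}\sum_j|\hat g(\tau b_j)-\hat\varphi(\tau b_j)|\,\frac{d\tau}\tau\le2\sum_j(|b_j|/\sigma)^{2n}.$$
We use this when $|b|\le1/2$, and average over $X$. Since $m\le\sqrt p$, (6.4) gives, for large $p$,
$$D(f^\circ,\varphi)\le2k(Cn/p)^n+2e^{-cp}\le p^{-14m}. \tag{6.5}$$

*Restoring log-concavity.* Multiply $R(x)$ by a fixed smooth function of $|x|/\sqrt q$, with values in $[0,1]$, that vanishes on $[0,\frac14]$ and equals 1 on $[\frac12,\infty)$. Call the result $\tilde R(x)$. On the convex set $\{|y|\le2\sqrt p\}$, the map $T(x,y)=\tilde R(x)^Ty$ has first and second directional derivatives bounded by $C$ and $C/\sqrt p$.

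The concavity and Lipschitz properties of $U$ imply, on this set,
$$U(T(z+z'))+U(T(z-z'))-2U(T(z))\le C\varepsilon|z'|^2,$$
where $C$ does not depend on $\varepsilon$ or $C_1$. We choose $\varepsilon$ so that $C\varepsilon\le1$. Then the density
$$\tilde f\ \propto\ \varphi\,e^{U\circ T}\,1\{|y|\le2\sqrt p\}$$
is log-concave.

Before normalization, $\tilde f$ agrees with $f^\circ$ outside a set of normal measure at most $2e^{-q/4}$. On that set both are bounded by $e^{2q/d}\varphi$. Since $d$ is large,
$$\int(1+|z|^2)\,|\tilde f-f^\circ|\,dz\le e^{-cp}.$$
As $|U|\le q$, the same observations give $|E(\tilde f,\varphi)-E(f^\circ,\varphi)|\le e^{-cp}$.

Let $f$ be the standardized version of $\tilde f$. Let $\tilde\varphi$ be the normal density with the mean and covariance of $\tilde f$, so that $E(\tilde\varphi,\varphi)\le e^{-cp}$. By affine invariance and (6.5),
$$E(f,\varphi)=E(\tilde f,\varphi)-E(\tilde\varphi,\varphi)\ge cp/m,\qquad D(f,\varphi)=D(\tilde f,\tilde\varphi)\le2p^{-14m}.$$
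For large $p$, Lemma 6.2 now gives $E^*(f,\varphi)\le p^{-m}$. ∎

## 7. Sampling consequences

Huber (1981, Section 4) asked which features of high dimensional data can be detected at all. For log-concave departures from normality, Theorem 1.1 gives an answer. A test that uses only one-dimensional projections comes within a factor of order $\log p$ of the smallest relative entropy that any test can be guaranteed to detect.

**Corollary 7.1.** *Consider testing $f=\varphi$ from an independent sample of size $n$, with $p\ge2$.*

*(a) Let $p^3\le n\le p^p$. Reject if the empirical measure $P_n$ satisfies $D(P_n,\varphi)>n^{-1/4}$. Both error probabilities are at most $Cn^{-1/12}$, uniformly over the alternatives*
$$f\in\mathcal L_p,\qquad E(f,\varphi)\ge Cp\,\frac{\log p}{\log n}.$$

*(b) Let $p\le n\le e^{cp}$. Every test of level $\alpha$ has power at most $\alpha+C/n$ against some $f\in\mathcal L_p$ with $E(f,\varphi)\ge cp/\log n$.*

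*Proof.* (a) Half-spaces have Vapnik–Chervonenkis dimension $p+1$, so $\mathbb ED(P_n,f)\le C\sqrt{p/n}$ (Vershynin 2018). Hence $D(P_n,f)\le n^{-1/4}$, except with probability $Cn^{-1/12}$. We may assume that $n$ is large. Then Theorem 1.1(a) shows that the stated alternatives have $D(f,\varphi)>n^{-1/5}\ge2n^{-1/4}$.

(b) Use the random density $g$ from the proof of Lemma 6.1, with $\varepsilon=1/4$, $m=2$ and $d=\lceil C\log n\rceil$. Let $f$ be the product of $\lfloor p/d\rfloor$ copies of $g$, padded with normal coordinates. Except with probability $Ce^{-cd}$, this is an alternative of the required kind.

A sample from $f$ contains at most $n^2$ blocks. At a cost of $Cn^2e^{-cd}$ in total variation, we may draw these from the density proportional to $e^{-\varepsilon F}\varphi$. We do so by proposing standard normal points $Z_i$ and accepting them with probability $e^{-\varepsilon F(Z_i)}$.

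Except with probability $n^8e^{-d/16}$, the first $n^4$ proposals are more than $\sqrt d$ apart. Given such proposals, and averaging over $\Pi$, the acceptances are independent with the constant probability $\zeta\ge1/e$. In an experiment with constant acceptance probability $\zeta$, the accepted points are independent standard normal, and $n^4$ proposals suffice except with probability $e/n^2$.

So the law of the sample, averaged over $\Pi$, is within $C/n$ of its null law in total variation. This implies the assertion. ∎

Three questions remain open here. We do not know whether tests of another kind can remove the factor $\log p$ between (a) and (b). Theorem 1.1 guarantees that a revealing direction exists, but gives no fast method for finding it. Finally, our reference density is always the normal one, which corresponds to the first step of projection pursuit. It would be desirable to know the sharp relation between $E^*$ and $E$ at the later steps too.

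## References

A.R.Barron (1986), Entropy and the central limit theorem, *Ann. Probab.*, 14.

R.Bhatia (1997), *Matrix Analysis*, Springer, New York.

P.Bizeul and B.Klartag (2025), Entropy and learning of Lipschitz functions under log-concave measures, arXiv:2509.10355.

H.J.Brascamp and E.H.Lieb (1976), On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.*, 22.

Y.Chen (2021), An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture, *Geom. Funct. Anal.*, 31.

T.M.Cover and Z.Zhang (1994), On the maximum entropy of the sum of two dependent random variables, *IEEE Trans. Inform. Theory*, 40.

I.Diakonikolas, D.M.Kane and A.Stewart (2017), Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, *Proc. 58th FOCS*.

R.Eldan (2011), A polynomial number of random points does not determine the volume of a convex body, *Discrete Comput. Geom.*, 46.

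R.Eldan (2013), Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.*, 23.

M.Fathi, E.Indrei and M.Ledoux (2016), Quantitative logarithmic Sobolev inequalities and stability estimates, *Discrete Contin. Dyn. Syst.*, 36.

Q.Guan (2024), A note on Bourgain's slicing problem, arXiv:2412.09075.

M.G.Hahn and E.T.Quinto (1985), Distances between measures from 1-dimensional projections as implied by continuity of the inverse Radon transform, *Z. Wahrsch. Verw. Gebiete*, 70.

P.J.Huber (1981), Density estimation and projection pursuit methods, *Research Report PJH-7*, Dept. of Statistics, Harvard University.

B.Klartag (2007), A central limit theorem for convex sets, *Invent. Math.*, 168.

B.Klartag and J.Lehec (2025), Affirmative resolution of Bourgain's slicing problem using Guan's bound, *Geom. Funct. Anal.*, 35.

B.Klartag and E.Putterman (2021), Spectral monotonicity under Gaussian convolution, arXiv:2107.09496.

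L.Lovász and S.Vempala (2007), The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms*, 30.

E.S.Meckes and M.W.Meckes (2014), On the equivalence of modes of convergence for log-concave measures, *Lecture Notes in Math.*, 2116.

F.Nazarov (2003), On the maximal perimeter of a convex set in $R^n$ with respect to a Gaussian measure, *Lecture Notes in Math.*, 1807.

C.-C.Poon (1996), Unique continuation for parabolic equations, *Comm. Partial Differential Equations*, 21.

R.Vershynin (2018), *High-Dimensional Probability*, Cambridge Univ. Press.

arXiv:2612.27425, Learning a distribution can be exponentially easier than learning its score.

arXiv:2612.44755, Gaussian-rate polynomial approximation for strongly log-concave measures.
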